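# A short proof of mean-square convergence of Lie–Trotter splitting for SDEs with Hölder multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Fang, Spanò and Tamborrino on the mean-square convergence of Lie–Trotter splitting for scalar stochastic differential equations with locally Lipschitz drift and Hölder diffusion coefficient. The scheme nearly satisfies the Euler recursion on a fixed coarse grid. The defect in that recursion is a continuous function of the path, so it passes to limits in law. The only estimate used for stochastic integrals is the exponential martingale inequality. The proof covers every Hölder exponent, and indeed every continuous diffusion coefficient. As in the original setting, the equation is taken to have a unique solution. We show that this premise cannot be removed.

**Keywords:** Hölder diffusion coefficients, Lie–Trotter splitting, mean-square convergence, pathwise uniqueness, tightness

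## 1 Introduction

This note concerns the numerical solution of the scalar stochastic differential equation (SDE)

$$dX_t=f(X_t)\,dt+g(X_t)\,dW_t,\qquad 0\le t\le T,\tag{1.1}$$

when $g$ need not be Lipschitz. Familiar examples are the Cox–Ingersoll–Ross and Wright–Fisher diffusions. The Lie–Trotter (LT) scheme writes $f=f_1+f_2$ and alternates between the ordinary differential equation (ODE) with vector field $f_1$ and the SDE with coefficients $f_2,g$. Fang, Spanò and Tamborrino [4] build pseudo-likelihood estimators on this scheme. Their main convergence result, [4, Theorem 3.3], says that under a moment bound the scheme converges in mean square, uniformly on $[0,T]$. We reprove that theorem. The estimators are not discussed here.

Two routes to such results are known. The first estimates the error directly. It combines localisation as in Higham, Mao and Stuart [8], the smoothing functions of Yamada and Watanabe [15], and two Gronwall arguments, one in $L^1$ and one in $L^2$. Halidias and Stamatiou [7] carried this out for semi-discrete schemes with Hölder exponent $1/2$. The proof in [4] follows the same plan for exponents below $1/2$, where the resulting bound does not tend to zero (Remark 2).

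The second route derives convergence from compactness and pathwise uniqueness. It was developed for Euler and other approximations by Kaneko and Nakao [10], Gyöngy and Krylov [6], and Bahlali, Mezerdi and Ouknine [1]. These works are the closest to ours, and the overall strategy below is theirs. In the form given in [6, Section 3], one stops the approximations, realises them on a new space by Skorokhod's representation theorem, and applies a limit theorem for stochastic integrals against varying Brownian motions. For the related problem of weak existence, Hofmanová and Seidler [9] and Ondreját and Seidler [12] gave more elementary compactness arguments.

We shorten the second route by working with a single functional, the defect of a path in the Euler recursion on a coarse grid. Its ingredients are classical. Freezing an integrand on a coarse grid underlies the limit theorems of Skorokhod [13] and Kurtz and Protter [11], and exponential bounds on oscillations are used by Stroock and Varadhan [14]. We invoke none of their convergence theorems. The contributions are the following.

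1. A proof of [4, Theorem 3.3] in which one inequality gives both the tightness of the scheme and the identification of its limit. The proof needs:
   - no stopping argument, smoothing function, moment estimate for increments or Gronwall lemma;
   - no almost sure representation, martingale problem or weak limit theorem for stochastic integrals.
2. Weaker regularity: $f_2$ and $g$ need only be continuous.
3. A clarification of the uniqueness asserted in [4]. It is automatic under the conditions used there to construct explicit schemes, but not under the Hölder condition alone, and the theorem fails without it.

Section 2 fixes the assumptions and the scheme. Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

## 2 Model and properties

We work on a filtered probability space satisfying the usual conditions, with an $(\mathcal F_t)$-Brownian motion $W$ and an $\mathcal F_0$-measurable initial value $X_0$. Write $\|y\|=\sup_{0\le t\le T}|y_t|$.

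**Assumption A.** We have $f=f_1+f_2$, where $f_1$ is locally Lipschitz and $f_2,g:\mathbb R\to\mathbb R$ are continuous.

This is weaker than [4, Assumption 1], which also requires $f_2$ to be locally Lipschitz and $g$ to be locally Hölder with an exponent $q\in(0,1/2)$.

**Assumption B.** Equation (1.1) has a solution $X$, and pathwise uniqueness holds. That is, on any filtered probability space, two solutions with the same Brownian motion and the same initial value, distributed as $X_0$, coincide almost surely.

Existence and uniqueness are part of the setting of [4], where they are asserted directly after Assumption 1 as a consequence of it. We list them separately because of part (ii) of the next proposition, which rests on Girsanov's example [5]. Part (i) is a case of the Yamada–Watanabe criterion [15]. Neither part is used in the convergence proof.

**Proposition 2.1 (Role of uniqueness).**

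*(i) Pathwise uniqueness holds if $f$ is locally Lipschitz and $g$ is locally $1/2$-Hölder. The latter is true whenever $g$ is continuous and $g^2$ is locally Lipschitz. In particular, it is true when $g$ is differentiable and $gg'$ is locally Lipschitz, as in [4, Assumption 2].*

*(ii) For each $q\in(0,1/2)$, there are coefficients satisfying [4, Assumption 1] and a strong solution $X$ such that the moment bound (3.1) below holds but the LT scheme does not converge to $X$.*

### 2.1 The splitting scheme

Let $h=T/n$, $t_k=kh$ and $\hat s=h\lfloor s/h\rfloor$. Let $\varphi_s$ be the flow of $\dot x=f_1(x)$. Starting from $X^{\rm LT}_0=X_0$, the scheme on $(t_k,t_{k+1}]$ is

$$X^{\rm LT}_t=\varphi_h(X^{\rm LT}_{t_k})+\int_{t_k}^t f_2(X^{\rm LT}_s)\,ds+\int_{t_k}^t g(X^{\rm LT}_s)\,dW_s.\tag{2.1}$$

As in [4], the scheme is taken to be well defined. If (2.1) has several adapted solutions, any of them may be used.

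The mean velocity of the ODE step is

$$f_1^h(x)=\frac{\varphi_h(x)-x}{h}=\frac1h\int_0^h f_1(\varphi_s(x))\,ds.$$

If $|x|\le R$ and $|f_1|\le L$ on $[-R-1,R+1]$, then $|\varphi_s(x)-x|\le Ls$ as long as $Ls\le1$. Uniform continuity of $f_1$ on that interval therefore gives

$$f_1^h\to f_1\quad\text{uniformly on bounded sets as }h\to0.\tag{2.2}$$

Summing (2.1) over the steps yields, with $\kappa(t)=h\lceil t/h\rceil$,

$$X^{\rm LT}_t=X_0+\int_0^{\kappa(t)}f_1^h(X^{\rm LT}_{\hat s})\,ds+\int_0^t f_2(X^{\rm LT}_s)\,ds+\int_0^t g(X^{\rm LT}_s)\,dW_s.\tag{2.3}$$

**Remark 1.** The continuous-time process analysed in [4, Appendix A.2] solves (2.3) with $\kappa(t)=t$. The two processes can differ even at grid points. For $f_1=1$, $f_2(x)=x$ and $g=0$, one step of (2.1) sends $x$ to $e^h(x+h)$, whereas $\kappa(t)=t$ gives $e^h(x+1)-1$. From now on, $X^{\rm LT}$ is an adapted solution of (2.3) for **either** choice of $\kappa$, so both are covered.

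## 3 Mean-square convergence of the splitting scheme

The moment condition of [4] is that, for some $p>2$ and some $A$ independent of $h$,

$$\mathbb E\|X^{\rm LT}\|^p\vee\mathbb E\|X\|^p<A.\tag{3.1}$$

We compare the scheme with the continuous process

$$U^h_t=X_0+\int_0^t\big[f_1^h(X^{\rm LT}_{\hat s})+f_2(X^{\rm LT}_s)\big]\,ds+\int_0^t g(X^{\rm LT}_s)\,dW_s,\tag{3.2}$$

which is $X^{\rm LT}$ itself when $\kappa(t)=t$. For an integer $m\ge1$, put

$$\operatorname{osc}_m(y)=\sup\{|y_t-y_s|:\ |t-s|\le T/m\}.$$

The first of two preliminary results controls these oscillations.

**Lemma 3.1.** *Under Assumption A and (3.1), $\|X^{\rm LT}-U^h\|\to0$ in probability, and for every $\varepsilon>0$,*

$$\lim_{m\to\infty}\limsup_{h\to0}\mathbb P\big(\operatorname{osc}_m(U^h)>\varepsilon\big)=0.$$

Now take a second grid, of mesh $T/m$ and unrelated to $h$. Let $\bar s=(T/m)\lfloor ms/T\rfloor$. The *Euler defect* of a pair of continuous paths is

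$$D_m(y,w)=\sup_{0\le t\le T}\Big|y_t-y_0-\int_0^t f(y_{\bar s})\,ds-\int_0^t g(y_{\bar s})\,dw_s\Big|.$$

The integrands are step functions, so each integral is a sum of at most $m$ terms. Hence $D_m$ is continuous in $(y,w)$ for the uniform norm.

**Proposition 3.2 (Euler defect of LT).** *Under Assumption A and (3.1), for every $\varepsilon>0$,*

$$\lim_{m\to\infty}\limsup_{h\to0}\mathbb P\big(D_m(U^h,W)>\varepsilon\big)=0.$$

The lemma provides limits in law, and the proposition shows that they solve (1.1). Together they give the theorem.

**Theorem 3.3 (Mean-square convergence of LT).** *Under Assumptions A and B and the moment bound (3.1),*

$$\lim_{h\to0}\mathbb E\Big[\sup_{0\le t\le T}|X^{\rm LT}_t-X_t|^2\Big]=0.$$

*The same holds with the exponent $2$ replaced by any $r\in(0,p)$.*

**Corollary 3.4.** *Theorem 3.3 remains true for time-dependent coefficients $f_1,f_2,g$ that are continuous on $[0,T]\times\mathbb R$, with $f_1$ locally Lipschitz in $x$ uniformly in $t$.*

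**Remark 2.** The $L^1$ bound in [4, Proposition 3.2] has a free integer parameter, which we call $j$. For every $h$, that bound is at least

$$\frac{c\,e_j}{j}\exp\Big(\frac{c\,e_j^{\,2-2/q}}{j}\Big),\qquad e_j=e^{-j(j+1)/2},$$

with $c>0$ independent of $j$ and $h$. Since $2-2/q<-2$, this tends to infinity with $j$. The last step of the proof in [4] needs it to be small for large $j$. The argument given here therefore also closes a gap in that proof.

## 4 Conclusion

The convergence of LT splitting rests on one deterministic property of the scheme, namely (2.2), and on the uniqueness of the solution being approximated. The Hölder exponent matters only for deciding whether uniqueness holds. Because it uses compactness, the proof gives no rate of convergence. None is asserted in [4, Theorem 3.3].

## Appendix A. Proofs

### A.1 Auxiliary results

We use two textbook facts.

**Lemma A.1 (Exponential martingale inequality).** *If $M$ is a continuous local martingale with $M_0=0$, and $\varepsilon,v>0$, then*

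$$\mathbb P\big(\|M\|\ge\varepsilon,\ \langle M\rangle_T\le v\big)\le2e^{-\varepsilon^2/(2v)}.$$

*Proof.* Put $\lambda=\varepsilon/v$. The two processes $\exp(\pm\lambda M-\lambda^2\langle M\rangle/2)$ are nonnegative supermartingales starting at $1$. On the event in question, one of them reaches $e^{\varepsilon^2/(2v)}$. Apply the maximal inequality to each. ∎

**Lemma A.2 (Prokhorov's criterion; [3, Theorems 5.1 and 7.3]).** *Let $Z^n$ be continuous $\mathbb R^d$-valued processes on $[0,T]$ with a common initial law. Suppose that $\lim_m\limsup_n\mathbb P(\operatorname{osc}_m(Z^n)>\varepsilon)=0$ for every $\varepsilon>0$. Then a subsequence converges in law in $C([0,T];\mathbb R^d)$.*

### A.2 Proofs of Lemma 3.1 and Proposition 3.2

For $R>0$, let $\Omega_R=\{\|X^{\rm LT}\|\le R\}$. By (3.1), $\mathbb P(\Omega_R^c)\le AR^{-p}$. By (2.2) and continuity, there is $K=K(R)>0$ such that, for all small $h$, on $\Omega_R$,

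$$\text{both integrands in (3.2) are bounded by }K,\qquad\|X^{\rm LT}-U^h\|\le Kh.\tag{A.1}$$

The last bound follows from (2.3), since $0\le\kappa(t)-t\le h$.

*Proof of Lemma 3.1.* The first claim follows from (A.1), because $R$ is arbitrary.

For the second, cut $[0,T]$ into $m$ equal blocks and let $I$ be the stochastic integral in (3.2). Suppose that on each block $I$ stays within $\varepsilon$ of its value at the left endpoint. Then $\operatorname{osc}_m(I)\le3\varepsilon$, since two times at distance at most $T/m$ lie in the same or adjacent blocks.

On $\Omega_R$, the quadratic variation of $I$ over a block is at most $K^2T/m$, and the drift contributes at most $KT/m$ to $\operatorname{osc}_m(U^h)$. Apply Lemma A.1 on each block. For small $h$ and $m\ge KT/\varepsilon$, this gives

$$\mathbb P\big(\operatorname{osc}_m(U^h)>4\varepsilon\big)\le AR^{-p}+2m\exp\Big(-\frac{m\varepsilon^2}{2K^2T}\Big).$$

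Let $h\to0$, $m\to\infty$ and $R\to\infty$, in that order. ∎

*Proof of Proposition 3.2.* By (3.2), $D_m(U^h,W)=\big\|\int_0^\cdot a_s\,ds+\int_0^\cdot b_s\,dW_s\big\|$, where

$$a_s=f_1^h(X^{\rm LT}_{\hat s})+f_2(X^{\rm LT}_s)-f(U^h_{\bar s}),\qquad b_s=g(X^{\rm LT}_s)-g(U^h_{\bar s}).$$

Fix $R$ and $\delta\in(0,\varepsilon/T]$. Choose $\eta\in(0,1)$ such that each of $f_1,f_2,g$ changes by at most $\delta/3$ between points of $[-R-1,R+1]$ at distance at most $\eta$. Given $m$, take $h$ so small that (A.1) holds and

$$h\le T/m,\qquad Kh\le\eta/2,\qquad|f_1^h-f_1|\le\delta/3\ \text{ on }[-R,R].$$

Both $s$ and $\hat s$ lie within $T/m$ of $\bar s$. Hence, on $\Omega_R\cap\{\operatorname{osc}_m(U^h)\le\eta/2\}$, both $X^{\rm LT}_s$ and $X^{\rm LT}_{\hat s}$ lie within $\eta$ of $U^h_{\bar s}$. On this event $\|a\|\le\delta$ and $\|b\|\le\delta$. So the $ds$-integral is at most $\varepsilon$ in absolute value, and the $dW$-integral has quadratic variation at most $\delta^2T$. By Lemma A.1,

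$$\mathbb P\big(D_m(U^h,W)>2\varepsilon\big)\le AR^{-p}+\mathbb P\big(\operatorname{osc}_m(U^h)>\eta/2\big)+2\exp\Big(-\frac{\varepsilon^2}{2\delta^2T}\Big).$$

Let $h\to0$ and then $m\to\infty$, which removes the middle term by Lemma 3.1. Then let $\delta\to0$ and $R\to\infty$. ∎

### A.3 Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* **Step 1: extracting a limit.** Take any sequence of step sizes tending to zero. The processes $X$ and $W$ are continuous and do not depend on $h$. By Lemmas 3.1 and A.2, along a subsequence,

$$(U^h,X,W)\to(Y,Y',B)\quad\text{in law in }C([0,T];\mathbb R^3).$$

Since $U^h_0=X_0$, we have $Y_0=Y'_0$ almost surely, with the law of $X_0$.

Let $s<t$ and $\xi\in\mathbb R$, and let $\Phi$ be a bounded continuous function of the three paths restricted to $[0,s]$. Then

$$\mathbb E\big[\Phi(U^h,X,W)\,e^{i\xi(W_t-W_s)}\big]=e^{-\xi^2(t-s)/2}\,\mathbb E\big[\Phi(U^h,X,W)\big].$$

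This identity passes to the limit. Thus $B$ is a Brownian motion for the filtration generated by $(Y,Y',B)$, and hence for its usual augmentation.

**Step 2: both limits solve the equation.** Let $V$ be any continuous adapted process. As $m\to\infty$, we have $f(V_{\bar s})\to f(V_s)$ and $g(V_{\bar s})\to g(V_s)$ uniformly in $s$, almost surely. By Lemma A.1,

$$D_m(V,B)\to\Big\|V-V_0-\int_0^\cdot f(V_s)\,ds-\int_0^\cdot g(V_s)\,dB_s\Big\|\quad\text{in probability.}$$

So $V$ solves (1.1) driven by $B$ if and only if $D_m(V,B)\to0$ in probability. This criterion is valid on any filtered space and depends only on the law of the pair. Since $(Y',B)$ has the law of $(X,W)$, the process $Y'$ is a solution.

The set $\{D_m>\varepsilon\}$ is open, so convergence in law gives

$$\mathbb P\big(D_m(Y,B)>\varepsilon\big)\le\limsup_{h\to0}\mathbb P\big(D_m(U^h,W)>\varepsilon\big).$$

By Proposition 3.2, the right side tends to zero as $m\to\infty$. Hence $Y$ is a solution as well.

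**Step 3: conclusion.** By Assumption B, $Y=Y'$. Along the subsequence, $\|U^h-X\|$ therefore converges in law to $\|Y-Y'\|=0$, and so converges to zero in probability. The original sequence was arbitrary, so this holds as $h\to0$. By Lemma 3.1, $\|X^{\rm LT}-X\|\to0$ in probability too.

Finally, for $0<r<p$, Hölder's inequality and (3.1) give

$$\mathbb E\|X^{\rm LT}-X\|^r\le\varepsilon^r+2^rA^{r/p}\,\mathbb P\big(\|X^{\rm LT}-X\|>\varepsilon\big)^{1-r/p}.$$

Let $h\to0$ and then $\varepsilon\to0$. ∎

*Proof of Corollary 3.4.* Let $f_1^h(t,x)$ be the mean velocity over $[t,t+h]$ of the ODE solution started from $x$ at time $t$. The argument for (2.2) gives $f_1^h-f_1\to0$, uniformly for $t\le T-h$ and bounded $x$.

In (2.3) and (3.2), evaluate $f_1^h$ at time $\hat s$ and $f_2,g$ at time $s$. In $D_m$, evaluate $f,g$ at time $\bar s$. In the proof of Proposition 3.2, choose $\eta$ by uniform continuity on $[0,T]\times[-R-1,R+1]$ for the maximum norm, and take $m\ge T/\eta$. The time arguments being compared then also differ by at most $\eta$. All other steps are unchanged. ∎

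### A.4 Proof of Proposition 2.1

(i) Let $Y,Y'$ be two solutions with the same initial value and Brownian motion. Let $\Delta$ be their difference, stopped as soon as $|Y|\vee|Y'|\ge R$. Put $u_\delta(x)=(x^2+\delta^2)^{1/2}$. Then $|u_\delta'|\le1$, and

$$|x|\,u_\delta''(x)=\frac{\delta^2|x|}{(x^2+\delta^2)^{3/2}}$$

lies in $[0,1]$ and tends to zero for every $x$ as $\delta\to0$. Itô's formula gives

$$\mathbb E|\Delta_t|\le\delta+C_R\int_0^t\mathbb E|\Delta_s|\,ds+C_R\int_0^t\mathbb E\big[|\Delta_s|\,u_\delta''(\Delta_s)\big]\,ds.$$

As $\delta\to0$, the last term vanishes by dominated convergence. Gronwall's lemma gives $\Delta=0$, and letting $R\to\infty$ gives $Y=Y'$.

Now suppose that $g$ is continuous and that $g^2$ has Lipschitz constant $C$ on an interval containing $x$ and $y$. If $g(x)g(y)\ge0$, then

$$|g(x)-g(y)|^2\le|g(x)^2-g(y)^2|\le C|x-y|.$$

Otherwise $g$ vanishes between $x$ and $y$, and

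$$|g(x)-g(y)|^2\le2g(x)^2+2g(y)^2\le2C|x-y|.$$

Finally, under [4, Assumption 2] the derivative $(g^2)'=2gg'$ is locally bounded, so $g^2$ is locally Lipschitz.

(ii) Take $f_1=f_2=0$, $g(x)=|x|^q$ and $X_0=0$. The zero process is a strong solution. By [2, Theorem 1.2], for $q\in(0,1/2)$ the equation $dZ=|Z|^q\,dW$, $Z_0=0$, also has a strong solution $Z$ that spends zero Lebesgue time at the origin. In particular, $\|Z\|>0$ almost surely.

Here (2.3) is the same equation as (1.1). Since $g$ has linear growth, all its solutions starting at zero satisfy a common bound of the form (3.1). However the solution $X^{\rm LT}$ of (2.3) is selected, it cannot converge both to $0$ and to $Z$. ∎
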